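# CONTINUOUS VARIABLES AND THE NUMBER OF AUGMENTATIONS IN MIXED-INTEGER PROGRAMMING

Claude

*Autonomous unpublished manuscript*

A 0/1-integer program can be solved with a number of calls to an augmentation oracle that is polynomial in its dimension alone. Once continuous variables are present, the known scaling methods need a number of calls that grows linearly with the encoding length of the whole program. We ask whether the number of calls can be bounded in terms of the integer variables only.

We show that an explicitly given, bounded mixed 0/1-program with $k$ binary variables and a known feasible point can be solved in polynomial time with an expected number of $O(k^3\log k)$ calls. The bound depends neither on the number of continuous variables nor on the data. For integer variables in $[0,U]$, the expected number of calls is polynomial in $k$ and $U$, and the running time is polynomial in the input size and $U$. The underlying algorithm applies to arbitrary objective functions that are accessible only through the oracle. In that setting, the dependence on the range $W$ of the objective drops from $\log W$ to $\log\log W$.

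We also prove two lower bounds for algorithms that see the program only through evaluation and augmentation queries in the integer variables. Deterministic algorithms need $\Omega(\min\{\log W,2^k\})$ queries, already for binary variables. For general integer variables, no randomized algorithm is polynomial in $k$, $\log U$, and $\log\log W$, even with a directed augmentation oracle.

## 1. Introduction.

An augmentation oracle receives a feasible point and a linear objective. It returns a better feasible point or asserts that there is none. Schulz and Weismantel (2002) proved that a directed version of this oracle solves an integer program in $d$ variables with $O(d\log(dWU))$ calls, where $W$ and $U$ bound the objective coefficients and the variables. They point out that this bound is only weakly polynomial. For 0/1-programs, the directed and the ordinary oracle coincide, and the numbers can be removed from the bound by first rounding the objective (Grötschel and Lovász 1995, Schulz et al. 1995).

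This paper asks whether the numbers can still be removed when continuous variables are added. We consider

$$(1)\qquad \max\{vx+wy:\ Ax+By=b,\ 0\le x\le u,\ 0\le y\le \bar u,\ x\in\mathbb Z^k,\ y\in\mathbb R^n\}$$

with integral data of encoding length $L$. We assume $k\ge2$ and $u_j\ge1$ for all $j$, and we put $U:=\max_j u_j$. Logarithms are to base 2.

For fixed $x$, problem (1) is a linear program. The oracle, which typically solves an NP-hard problem, is needed only to choose $x$. One would therefore like to pay only for $x$, especially when a few discrete decisions control a very large linear program. Scaling methods do not achieve this. They halve the optimality gap until it falls below the resolution of the objective, and that resolution is dictated by the subdeterminants of $B$.

**Main result.** We give a randomized algorithm that always finds an optimal solution. For $U=1$, it makes

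$$O(k^3\log k+k^2\log L)$$

calls to the ordinary augmentation oracle in expectation, whereas scaling makes $O(kL)$ calls. If $L\ge2^k$, complete enumeration takes polynomial time and needs no oracle. Hence $O(k^3\log k)$ expected calls suffice for a polynomial-time algorithm. For general $U$, the corresponding bound is $O(k^3U^4\log(kU))$, with running time polynomial in $L$ and $U$.

The algorithm changes only the objective coefficients of the integer variables, and it treats the rest of the program as a black box. Within this model, two of its features are unavoidable. Without randomization, the number of calls cannot be bounded by a polynomial in $k$ and $\log\log W$, where $W$ is the range of the objective. Moreover, the dependence on $U$ cannot be made polylogarithmic, even by using directed augmentation in the integer variables.

**Related work.** For pure 0/1-programs, the rounding of Frank and Tardos (1987) combined with scaling gives $O(k^4)$ calls. We explain in §2.1 why rounding does not help with (1). The scaling algorithm of Schulz and Weismantel has been analyzed further by Le Bodic et al. (2018), who also apply it computationally to mixed-integer programs, and by Deza et al. (2024). Puerto and Ruiz-Alba (2025) study test sets for mixed-integer programs. To our knowledge, the question above has not been raised. The best data-independent bound that we can extract from earlier work is $e^{O(\sqrt k)}$ expected calls for $U=1$. Large coefficients confine the oracle to a face of the cube, so the random-facet method applies (Kalai 1992, Gärtner 1995, Matoušek et al. 1996). Gärtner also proved an exponential deterministic lower bound in his abstract model, which has no linear perturbations.

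Our algorithm combines scaling with the isolation technique of Mulmuley et al. (1987), in the form developed by Klivans and Spielman (2001) and Beier and Vöcking (2006). The closest relative of our analysis is the theorem of Beier et al. (2007). It states that an arbitrary objective and a random linear objective have, in expectation, a number of Pareto-optimal points that is polynomial in $k$ and $U$. We do not use that theorem, but the same phenomenon is behind our bound on the number of rounds.

## 2. From AUG to OPT in the mixed case.

The main theorem is stated in §2.1. In §2.2 we give a deterministic scaling algorithm. It serves as a subroutine of the randomized algorithm in §2.3, which proves the theorem. Some consequences are collected in §2.4.

### 2.1. The main result.

Let $S$ be the set of integer vectors $x$ that extend to a feasible solution of (1), and let $f(x)$ be the best value of such an extension. Most of this section uses no property of $S$ and $f$. So let $S$ be any nonempty subset of $\{x\in\mathbb Z^k:0\le x\le u\}$, and let $f:S\to\mathbb R$ be arbitrary.

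> **Optimization (OPT).** Given $x^0\in S$, find a maximizer of $f$ on $S$.

> **Augmentation (AUG).** Given $s\in S$ and $h\in\mathbb Q^k$, find $x\in S$ with $f(x)+hx>f(s)+hs$, or assert that there is none.

For program (1), a call to (AUG) costs one linear program and one call to the ordinary augmentation oracle. We compute an optimal extension $(s,y)$ of $s$, submit it with the objective $(v+h,w)$, and keep the integer part of the answer. Nothing is assumed about which improving point the oracle returns.

The *gap* of $x\in S$ is $g(x):=\max f-f(x)$. We assume that a rational number $\Gamma>0$ with $g(x^0)\le\Gamma$ is given. From now on, $W\ge4$ denotes a number such that every positive gap is at least $\Gamma/W$. If $f$ takes values in $\{0,\dots,W\}$, we can take $\Gamma=W$. For (1), we take $\Gamma=1+\sum_j|v_j|u_j+\sum_j|w_j|\bar u_j$. The denominator of each value of $f$ divides a subdeterminant of $B$, so $\log W=O(L)$.

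The following program shows where the difficulty lies. With $x\in\{0,1\}^k$ and $y_0=1$, maximize $-y_k$ subject to

$$y_i\ge y_{i-1}-x_i,\qquad 2^{2^{i-1}}y_i\ge y_{i-1},\qquad 0\le y_i\le1\qquad(i=1,\dots,k).$$

Here $f(x)=-2^{-\sum_i2^{i-1}x_i}$. There are $2^k-1$ positive gaps, each at least twice the next. For a linear function on the cube, such a chain has length $O(k\log k)$, by a lemma of Goemans (see Radzik 1998). In the example, the objective is already a signed unit vector, and all the scales come from the constraints.

**Theorem 2.1.** *Let $S$ and $f$ be given by $u$, $x^0$, $\Gamma$, and an oracle for* (AUG). *There is a randomized algorithm that always solves* (OPT) *and whose expected number of oracle calls is*

$$O\big(k^3U^4\log(kU)+k^2U^2\log\log W\big).$$

*In the worst case, its running time is polynomial in $k$, $U$, $\log W$, and the encoding length of $\Gamma$.*

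**Corollary 2.2.** *Let program* (1) *be given explicitly, together with a feasible point and an ordinary augmentation oracle. Then it can be solved in time polynomial in $L$ and $U$ with an expected number of $O(k^3U^4\log(kU))$ oracle calls.*

**Proof.** If $L\ge(U+1)^k$, solve one linear program for each integer vector $x$ in the box. Otherwise $\log\log W=O(\log L)=O(k\log(U+1))$, and Theorem 2.1 applies. □

We use the abbreviations

$$\sigma:=\sum_j u_j\le kU,\qquad D:=\sum_j u_j^2\le kU^2 .$$

### 2.2. Algorithm A—Scaling.

The first algorithm approximately maximizes a function $\varphi(x)=f(x)+hx$. Schulz and Weismantel obtain large improvements by penalizing the length of a step and then stretching the step as far as possible. With a nonlinear $f$, a stretched step need not be improving. Instead, we add a multiple of the strictly convex function $\|x-u/2\|_2^2$ to the objective and give the oracle its linearization at the current point.

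> **ALGORITHM A** (input: $s\in S$, $h\in\mathbb Q^k$, and $\mu_0,\varepsilon>0$)
>
> (1) Set $\mu:=\mu_0$.
>
> (2) Call (AUG) with $s$ and $h+\mu(2s-u)$.
>
> (3) IF a point $x$ is returned, THEN set $s:=x$ and GOTO (2).
>
> (4) IF $\mu D<\varepsilon$, THEN return $s$. ELSE set $\mu:=\mu/2$ and GOTO (2).

For binary variables, $(2s-u)(x-s)=-\|x-s\|_1$. In that case, Algorithm A is essentially Algorithm II of Schulz and Weismantel (2002), applied to $\varphi$.

**Lemma 2.3.** *Suppose that initially $\max\varphi-\varphi(s)\le2D\mu_0$ and $\varepsilon\le D\mu_0$. Then Algorithm* A *returns a point $s$ with $\max\varphi-\varphi(s)<\varepsilon$, after $O(D\log(2D\mu_0/\varepsilon))$ oracle calls.*

**Proof.** A phase consists of the calls made with one value of $\mu$. When a phase ends, every $x\in S$ satisfies

$$\varphi(x)-\varphi(s)\le\mu(2s-u)(s-x)\le\mu D .$$

This proves the claim about the output. It also shows that every phase starts with $\max\varphi-\varphi(s)\le2D\mu$.

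Let $q(x):=\|x-u/2\|_2^2$. Then $0\le q\le D/4$ on $S$, and

$$q(x)=q(s)+(2s-u)(x-s)+\|x-s\|_2^2 .$$

Hence a step from $s$ to $x$ increases $\varphi+\mu q$ by more than $\mu\|x-s\|_2^2\ge\mu$. During a phase, this function can increase by at most $2D\mu+D\mu/4$. A phase therefore has $O(D)$ calls, and there are at most $2+\log(D\mu_0/\varepsilon)$ phases. □

The choice $h=0$, $\mu_0=\Gamma/D$, and $\varepsilon=\Gamma/W$ gives the deterministic benchmark.

**Corollary 2.4.** *If $W$ is known as well,* (OPT) *can be solved deterministically with $O(kU^2\log W)$ calls to* (AUG).

### 2.3. Algorithm B—Random perturbation.

Binary search can skip the scales at which the current point does not move. This alone is not enough, because the oracle may lead us through a new point at every scale. We take this choice away from the oracle by adding a random linear term whose size matches the current scale. The perturbed function usually has a well-separated maximizer, and Algorithm A must then return it. We next pass to a scale at which this point, and every point that is no better, has lost its advantage.

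Put $\delta:=1/(16\sigma)$. A *random perturbation* is a vector $c$ drawn uniformly from $\{0,\delta,2\delta,\dots,1-\delta\}^k$. Note that $0\le cx\le\sigma$ on $S$. We write $f+\lambda c$ for the function $x\mapsto f(x)+\lambda cx$.

> **ALGORITHM B**
>
> (1) Set $s:=x^0$ and $\lambda:=\Gamma$.
>
> (2) Draw a new random perturbation $c$. Replace $s$ by the output of Algorithm A for $h=\lambda c$, $\mu_0=5\sigma\lambda/D$, and $\varepsilon=\delta\lambda$.
>
> (3) IF $s$ maximizes $f$, THEN return $s$.
>
> (4) IF $s$ maximizes $f+\lambda c$, THEN let $\lambda'$ be the smallest of the numbers $\lambda,\lambda/2,\lambda/4,\dots$ for which $s$ maximizes $f+\lambda'c$. ELSE let $\lambda':=\lambda$.
>
> (5) Set $\lambda:=\lambda'/4$ and GOTO (2).

Each optimality test in Steps (3) and (4) is one call to (AUG). Any point returned by such a call is discarded. One pass through Steps (2)–(5) is called a *round*.

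**Lemma 2.5.** *Every round makes $O(D\log\sigma+\log\log W)$ oracle calls. The algorithm stops after $O(\log(\sigma W))$ rounds, whatever the random choices are.*

**Proof.** We claim that every round starts with

$$(2)\qquad g(s)\le8\sigma\lambda .$$

This holds initially. If it holds at the start of a round, then $s$ is within $9\sigma\lambda\le2D\mu_0$ of the maximum of $f+\lambda c$. By Lemma 2.3, Step (2) makes $O(D\log\sigma)$ calls and ends within less than $\delta\lambda$ of that maximum. In particular, it ends with $g(s)\le(\delta+\sigma)\lambda\le2\sigma\lambda$.

Suppose that Step (4) is reached, so that $g(s)\ge\Gamma/W$. If $s$ maximizes $f+tc$ for some $t>0$, then $g(s)\le\sigma t$, and hence $t\ge\Gamma/(\sigma W)$. The values of $t$ for which $s$ is a maximizer form an interval. Thus $\lambda'$ is well defined, and it equals $2^{-i}\lambda$ for some $i\le\log(\sigma W)$. Doubling followed by bisection finds $i$ with $O(\log\log(\sigma W))$ calls.

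In both cases of Step (4), we have $g(s)\le2\sigma\lambda'$. This is (2) for the next round. Finally, $\lambda$ shrinks by a factor of at least 4 in every round, and (2) implies $\lambda\ge\Gamma/(8\sigma W)$ as long as $s$ is not optimal. □

It remains to bound the expected number of rounds independently of $W$. For $\lambda>0$, define

$$M(c,\lambda):=\max_{x\in S}\Big(cx-\frac{g(x)}{\lambda}\Big),\qquad \Phi(\lambda):=\mathbb E_c\,M(c,\lambda).$$

The points attaining $M(c,\lambda)$ are the maximizers of $f+\lambda c$. Both $M$ and $\Phi$ take values in $[0,\sigma]$, and neither increases when $\lambda$ is lowered.

We call $c$ *isolating at $\lambda$* if there is a point $x(c)\in S$ such that $cx-g(x)/\lambda\le M(c,\lambda)-\delta$ for all $x\ne x(c)$. The next lemma is the standard isolation argument, which we include for completeness.

**Lemma 2.6.** *For every $\lambda>0$, a random perturbation is isolating at $\lambda$ with probability at least $7/8$.*

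**Proof.** If $c$ is not isolating, then there are a maximizer $x$ and a point $x'\ne x$ whose values differ by less than $\delta$. Fix $j$ and all entries of $c$ except $c_j$. We bound the probability that such a pair exists with $x_j\ne x'_j$.

For each value $a$ of the $j$th coordinate, the best value among the points with that coordinate is an affine function of $c_j$ with slope $a$. The upper envelope of these functions has at most $u_j$ breakpoints. Suppose that no breakpoint lies in $(c_j-\delta,c_j+\delta)$. Then one function is maximal throughout this interval. Since the slopes differ by at least 1, it exceeds all the others by at least $\delta$ at $c_j$, and no such pair exists.

Each breakpoint therefore accounts for at most two values of $c_j$. Summing over $j$ gives a failure probability of at most $2\delta\sigma=1/8$. □

The main step compares the perturbation $c$ that the algorithm has drawn with another one that it might have drawn.

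**Lemma 2.7.** *Consider a round that starts with $\lambda$, draws a perturbation $c$ that is isolating at $\lambda$, and does not stop. Let $\tilde c$ be isolating at $\lambda$, with $g(x(\tilde c))\ge g(x(c))$. Then*

$$M(\tilde c,\lambda'/4)\le M(\tilde c,\lambda)-\delta .$$

**Proof.** Step (2) ends within less than $\delta\lambda$ of the maximum of $f+\lambda c$, so it returns $s=x(c)$. By the choice of $\lambda'$, the point $s$ does not maximize $f+(\lambda'/2)c$. Let $x$ be a better point for that function. Together with isolation, this gives

$$\frac{\lambda'}2\,c(s-x)\ <\ f(x)-f(s)\ \le\ \lambda\,c(s-x)-\delta\lambda .$$

Comparing the outer terms shows that $c(s-x)>\delta$. Therefore

$$g(x(\tilde c))\ge g(s)\ge f(x)-f(s)>\delta\lambda'/2 .$$

Now replace $\lambda$ by $\lambda'/4$ in the expression $\tilde cx-g(x)/\lambda$. The value of $x(\tilde c)$ decreases by

$$g(x(\tilde c))\Big(\frac4{\lambda'}-\frac1\lambda\Big)\ \ge\ \frac{\delta\lambda'}2\cdot\frac3{\lambda'}\ >\ \delta .$$

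Every other point had value at most $M(\tilde c,\lambda)-\delta$ before the change, and its value does not increase. □

**Proof of Theorem 2.1.** The output is optimal by Step (3). Define the potential to be $\Phi(\lambda)+\delta$ at the start of a round, and $0$ once the algorithm has stopped. The potential is nonnegative, never increases, and is initially at most $\sigma+\delta$.

Condition on everything that happens before a given round. Let $c$ be the perturbation drawn in that round, and let $\tilde c$ be an independent copy. Let $\mathcal E$ be the event that both are isolating at $\lambda$ and that $g(x(\tilde c))\ge g(x(c))$. By symmetry and Lemma 2.6,

$$\Pr[\mathcal E]\ge\tfrac12\big(\tfrac78\big)^2>\tfrac13 .$$

If the round stops, the potential drops by at least $\delta$. Otherwise, averaging Lemma 2.7 over $\tilde c$ shows that it drops by at least $\delta\Pr[\mathcal E\mid c]$. The expected drop in every round is thus at least $\delta/3$. Consequently, the expected number of rounds is at most

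$$3(\sigma+\delta)/\delta=48\sigma^2+3 .$$

Lemma 2.5 now gives the expected number of calls. It also gives the worst-case running time, because $\lambda$ is always $\Gamma$ times a power of two with exponent $O(\log(\sigma W))$ in absolute value. □

### 2.4. Examples.

**Fixed-charge problems.** Consider a capacitated facility location problem with $k$ sites and splittable demands, or a network design problem with $k$ optional arcs. By Corollary 2.2, it can be solved in polynomial time with $O(k^3\log k)$ expected calls to an augmentation oracle. The bound does not depend on the size of the network, the number of customers or commodities, the capacities, or the costs. The same holds for bounded two-stage stochastic programs with $k$ binary first-stage variables, continuous recourse, and any explicit list of scenarios.

**Pure integer programs.** Corollary 2.2 uses continuity of $y$ only to optimize for fixed $x$. It therefore remains true for $y\in\mathbb Z^n$ whenever that subproblem can be solved in polynomial time. This is the case if $B$ is totally unimodular, or if $n$ is fixed (Lenstra 1983). The number of calls is then independent of the bounds $\bar u$.

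**Optimality tests.** Let $U=1$, and suppose that the oracle for (1) only says whether a point is optimal. A standard self-reduction (cf. Schulz 2009) solves (AUG) with $k+1$ such tests. If $s$ is not optimal, we go through $j=1,\dots,k$ and subtract $(\Gamma+\|h\|_1)|x_j-s_j|$ from the objective. This term is affine on the cube, and it forces $x_j=s_j$ in every improving point. We keep it if $s$ is still not optimal, and we remove it otherwise. Flipping the coordinates whose terms were removed then gives an improving point. Hence $O(k^4\log k)$ expected yes/no answers suffice to solve a mixed 0/1-program in polynomial time.

## 3. Lower bounds.

We now show that Theorem 2.1 needs both randomization and a dependence on $U$ that is more than polylogarithmic. Algorithms in this section know $S$, and they may use two kinds of *queries*.

> **Evaluation (EVAL).** Given $s\in S$, return $f(s)$.

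> **Directed Augmentation (AUG$_\pm$).** Given $s\in S$ and $h',h''\in\mathbb Q^k$, find $x\in S$ with
> $$f(x)+h'(x-s)^++h''(x-s)^->f(s),$$
> or assert that there is none.

Here $z^+$ and $z^-$ denote the positive and the negative part of $z$. The choice $h''=-h'$ gives (AUG). For binary variables, the two augmentation problems are equivalent. The algorithm has no other access to $f$, and it must work with every correct oracle.

The hard instances are mixed-integer linear programs, in the following sense. Call $S$ *rigid* if a convex combination of points of $S$ is integral only when all the points used coincide. The cube $\{0,1\}^k$ is rigid. If $S$ is rigid and $f:S\to\{0,\dots,W\}$, then $S$ and $f$ arise from maximizing $y$ over the points with integral $x$ in

$$\operatorname{conv}\{(x,y):x\in S,\ 0\le y\le f(x)\}.$$

Slack variables bring this program into the form (1).

**Theorem 3.1.** *Every deterministic algorithm that maximizes all functions $f:\{0,1\}^k\to\{0,\dots,W\}$ makes more than $\min\{\lfloor\log W\rfloor,\,2^{k-1}-2\}$ queries in the worst case.*

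**Proof.** An adversary maintains an integer interval $[a,b]$ and a set of points whose values are fixed and at most $a$. The other points are *free*. The invariant is that all answers given so far are correct for every assignment of values from $[a,b]$ to the free points. Initially $[a,b]=[0,W]$, and only $f(x^0)=0$ is fixed.

If a query is made at a free point $s$, the adversary first fixes $f(s)=a$. This settles evaluations. Now consider an augmentation query $(s,h)$. If some fixed point is improving, the adversary returns it. Otherwise, let $x$ be a free point that maximizes $hx$, and let $t:=\lfloor(a+b)/2\rfloor$.

- If $t+hx>f(s)+hs$, the adversary fixes $f(x)=t$, returns $x$, and sets $a:=t$.
- If not, it asserts that no improving point exists and sets $b:=t$.

Both answers preserve the invariant. A query fixes at most two points, and it leaves an interval of length at least $\lfloor(b-a)/2\rfloor$. After the stated number of queries, we therefore have $b>a$, and at least two points are free. The adversary gives the value $b$ to a free point other than the output, and the value $a$ to all remaining free points. The output is then not optimal. □

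Thus, for $U=1$ and $\log W\le2^{k-2}$, the factor $\log W$ in Corollary 2.4 is necessary for deterministic algorithms. The next theorem shows that, for large $U$, nearly all of this factor is necessary for randomized algorithms as well.

**Theorem 3.2.** *For every sufficiently large $r$, there are parameters with*

$$k=O(r^2\log r),\qquad \log U=O(k^3),\qquad \log W=\Theta(r2^r),$$

*and a rigid set $S\subseteq\{0,\dots,U\}^k$, with the following property. For every randomized algorithm that makes at most $2^r-2$ queries to* (EVAL) *and* (AUG$_\pm$)*, there are a function $f:S\to\{0,\dots,W\}$ and a correct oracle for which the algorithm finds a maximizer with probability at most $1/4$.*

All of $k$, $\log U$, and $\log\log W$ are polynomial in $r$. So no polynomial in these three quantities bounds the number of queries.

The proof needs a geometric preparation. Put $m:=\lceil8r\log r\rceil$ and $k:=rm$. For large $r$, we have $k+1\le r^3$, and hence

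$$(3)\qquad 2^m\ge2^{r+4}(k+1)^{2r}.$$

The points of $S$ will be the leaves of the complete $2^m$-ary tree of depth $r$. A set $E\subseteq S$ *splits* a node if some, but not all, of the leaves below that node belong to $E$. A *directed halfspace* is a set of the form

$$\{x\in S:\ h'(x-s)^++h''(x-s)^->\theta\}.$$

**Lemma 3.3.** *The leaves can be identified with the points of a rigid set $S\subseteq\{0,\dots,U\}^k$, where $\log U=O(k^3)$, such that every directed halfspace splits at most $(k+1)^{2r}$ nodes.*

**Proof.** Let $t_1,\dots,t_{2^m}$ be the points of $\{0,1\}^m$. Put $P:=2^{m(k+2)}$ and $H:=2^{m+2}P$. We construct sets $S_j\subseteq\{0,\dots,U_j\}^{jm}$, beginning with $S_1:=\{0,1\}^m$ and $U_1:=1$, and we take $S:=S_r$.

Given $S_j$ with $j<r$, choose offsets $o_1,\dots,o_{2^m}\in\mathbb Z^{jm}$ with two properties.

(i) All entries of $o_a$ lie in $[2aP,\,2aP+P)$.

(ii) For every set $I$ of $k+1$ indices, the columns of the matrix with rows $o_a$, $a\in I$, are linearly independent modulo the column space of the matrix with rows $(1,t_a)$, $a\in I$.

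To see that this is possible, draw the entries independently and uniformly from the ranges in (i). For fixed $I$, each new column has to avoid a subspace of $\mathbb R^{k+1}$ of dimension at most $m+jm\le k$. It fails to do so with probability at most $1/P$. The total failure probability is at most $k2^{m(k+1)}/P<1$.

Property (ii) is certified by a nonsingular integer matrix of order at most $k+1$ with entries between $0$ and $H$. This matrix is a row submatrix of the offset columns together with a basis of the other columns. If each entry is changed by at most $\eta:=(4kH)^{-(k+2)}$, its determinant changes by at most $(k+1)!\,(k+1)\,\eta\,(H+1)^k<1$. So (ii) survives any change of the entries of the offsets by at most $\eta$. Now put

$$R:=U_j/\eta,\qquad U_{j+1}:=RH,\qquad S_{j+1}:=\{(t_a,\ Ro_a+z):\ 1\le a\le2^m,\ z\in S_j\}.$$

The index $a$ specifies the child of the root. We have $\log U_r=O(rk\log H)=O(k^3)$. If a convex combination of points of $S_{j+1}$ is integral, its first $m$ coordinates force all the points used to have the same $a$. Rigidity follows by induction.

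Fix a directed halfspace, with data $s,h',h'',\theta$. We claim that it splits fewer than $(k+1)^2$ children of any node. Leaves are never split. So, after dropping constant coordinates and translating, we may assume that the leaves below the node form $S_{j+1}$ for some $j\ge1$. The leaves below child $a$ then lie in the box

$$Q_a:=\{t_a\}\times\big(Ro_a+[0,U_j]^{jm}\big).$$

By (i), in each of the last $jm$ coordinates, these boxes project to disjoint intervals that increase with $a$. Set aside the at most $k$ children for which one of these intervals contains the corresponding coordinate of $s$. The other children fall into at most $k+1$ classes, according to the signs of the last $jm$ coordinates of $x-s$.

Each of the first $m$ coordinates takes only two values, and any function of such a coordinate is affine. Hence, on the boxes of one class, $h'(x-s)^++h''(x-s)^--\theta$ agrees with a single affine function $\alpha+\beta t+\gamma z$ of $x=(t,z)$. If $\gamma=0$, this function is constant on each box, and no child in the class is split. If $\gamma\ne0$, the box of every split child contains a zero of the function. That is,

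$$\alpha+\beta t_a+R\gamma(o_a+e_a)=0\qquad\text{for some } e_a \text{ with } \|e_a\|_\infty\le\eta .$$

By the perturbed form of (ii), this holds for at most $k$ children in the class. In total, at most $k+k(k+1)<(k+1)^2$ children are split, as claimed.

The parent of a split node is split. So at most $(k+1)^{2i}$ nodes of depth $i$ are split, and summing over $i<r$ completes the proof. □

**Proof of Theorem 3.2.** Take $S$ from Lemma 3.3. We define a random function $f$ and a random oracle. By averaging, it suffices to show that every deterministic algorithm succeeds against them with probability at most $1/4$.

*The function.* Let $T:=2^r-1$, $K:=2^{r+3}+1$, and $W:=K^T$. Draw independent uniform digits $d_1,\dots,d_T\in\{1,\dots,K-1\}$, and put

$$F_\ell:=\sum_{i\le\ell}d_iK^{T-i}\qquad(0\le\ell\le T).$$

These values increase strictly, and $F_T<F_\ell+K^{T-\ell}$ for all $\ell$.

Give each internal node $\nu$ of depth $i$ the weight $\omega(\nu):=2^{r-1-i}$. For every such node and every $p\in\{0,\dots,T\}$, draw an independent, uniformly random child $\kappa(\nu,p)$.

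For $0\le\ell\le T$, the *$\ell$-run* follows a path down from the root with a counter $p$ that starts at $0$. At node $\nu$, it adds $\omega(\nu)$ to $p$ if $p+\omega(\nu)\le\ell$ and the path continues to $\kappa(\nu,p)$. Let $N_\ell(x)\le\ell$ be the value of the counter at the leaf $x$, and define

$$f_\ell(x):=F_{N_\ell(x)},\qquad f:=f_T .$$

Let $\mathcal I_\ell$ consist of $d_1,\dots,d_\ell$ and all $\kappa(\nu,p)$ with $p+\omega(\nu)\le\ell$. These data determine $f_0,\dots,f_\ell$.

Call a child of $\nu$ *$\ell$-hidden* if it equals $\kappa(\nu,p)$ and $p+\omega(\nu)>\ell$, where $p$ is the counter of the $\ell$-run at $\nu$. We need three facts.

(a) Conditional on $\mathcal I_\ell$, any given node is $\ell$-hidden with probability at most $2^{-m}$. Indeed, $\mathcal I_\ell$ determines $p$, and the relevant variable $\kappa(\nu,p)$ is not part of $\mathcal I_\ell$.

(b) We have $f_\ell(x)\le f(x)$, with equality unless the path to $x$ contains an $\ell$-hidden node. Indeed, the $\ell$-run and the $T$-run agree until the first such node, and there the counter of the $T$-run exceeds $\ell$.

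(c) Below the root, and below every $\ell$-hidden node, there is a leaf $x$ with $N_\ell(x)=\ell$. (A hidden leaf is itself such a leaf.) Indeed, at such a node, $\ell-p$ is at most the sum of the remaining weights. Moving to $\kappa(\nu,p)$ whenever $p+\omega(\nu)\le\ell$ produces the binary expansion of $\ell-p$.

In particular, $\max f=F_T$.

*The oracle.* For a query $(s,h',h'')$, write $\psi(x):=h'(x-s)^++h''(x-s)^-$. The oracle looks for the least $\ell$ such that some $x$ satisfies

$$f_\ell(x)+\psi(x)>f(s).$$

It returns the first such $x$ in a fixed order. If there is no such $\ell$, it asserts that no improving point exists. This oracle is correct, by (b) and because $f_T=f$.

*A simulation.* Append to the algorithm a final evaluation of its output, so that it makes at most $T$ queries. In a simulated execution, we answer the $q$th query as above, with two changes: we use $f_{q-1}(s)$ in place of $f(s)$, and we try only the indices $\ell\le q$. The $q$th simulated answer is then determined by $\mathcal I_q$, and the $q$th simulated query by $\mathcal I_{q-1}$.

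We bound the probability that the true answer to the $q$th simulated query differs from the simulated answer. By (a) and (b), the event

$$(4)\qquad f(s)\ne f_{q-1}(s)$$

has probability at most $r2^{-m}$. This deals with evaluations.

For an augmentation query, put

$$\theta:=\max\{\psi(x):N_q(x)=q\},\qquad E:=\{x\in S:\psi(x)>\theta\}.$$

The maximum exists by (c). Neither $\theta$ nor $f_{q-1}(s)$ depends on $d_q$. Therefore the event

$$(5)\qquad F_q\le f_{q-1}(s)-\theta<F_q+K^{T-q}$$

occurs for at most one value of $d_q$, once all other random choices are fixed. Its probability is at most $2^{-r-3}$.

The directed halfspace $E$ is determined by $\mathcal I_q$. By Lemma 3.3 and (a), the event

$$(6)\qquad E\text{ splits a $q$-hidden node}$$

has probability at most $(k+1)^{2r}2^{-m}$.

Suppose that none of (4), (5), and (6) occurs. The two answers can then differ only if the simulation finds no point, although some $x$ satisfies $f(x)+\psi(x)>f(s)$. Assume that this is the case. Since the simulation finds no point, $F_q+\theta\le f(s)$. Since (5) fails, this improves to

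$$f(s)-\theta\ge F_q+K^{T-q}>F_T\ge f(x).$$

It follows that $\psi(x)>\theta$, that is, $x\in E$. Moreover, $f(x)\ne f_q(x)$, since otherwise the simulation would have found a point. By (b), the path to $x$ contains a $q$-hidden node. By (c), there is a leaf with $N_q=q$ below that node, and this leaf is not in $E$. So $E$ splits the node, which contradicts the failure of (6).

By (3), the three events have total probability at most $2^{-r-2}$. Summing over the at most $T$ queries, we find that the true and the simulated execution coincide with probability at least $3/4$. In that case, the final evaluation returns at most $F_{T-1}<F_T$, and the output is not optimal. □

## 4. Concluding remarks.

When the integer variables have small ranges, a randomized polynomial-time algorithm can solve a mixed-integer program with a number of augmentation calls that is polynomial in the number of integer variables and independent of the continuous part. Random perturbation takes over the role that rounding the objective plays for pure 0/1-programs.

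Corollary 2.2 bounds the number of oracle calls, and the algorithm behind it is not strongly polynomial. It removes the term $\log\log W$ by enumeration when the input is exponentially long. We do not know whether this term can be removed from Theorem 2.1 itself, nor whether the exponents of $k$ and $U$ are best possible.

The lower bounds of §3 concern the query model of Theorem 2.1, strengthened by evaluations and directed objectives. They do not cover algorithms that inspect the constraints, or that apply directed objectives to the continuous variables. It remains open whether such algorithms can derandomize Corollary 2.2, or replace $U$ by $\log U$ in its bound.
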